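# ON THE CONSTRAINED KIEFER-WOLFOWITZ PROCESS WITH FINITE OR INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic approximation process is called constrained, or clipped, when the mean of the observations on each step is cut off at preassigned bounds. Johnson (1969) proved that such a process on the real line is asymptotically normal if the errors have finite variance and the bounds or sample sizes grow quickly enough.

That theorem is extended to errors, skewed or not, that are attracted to a stable law of any index in $(1,2]$, and to steps of order $n^{-\alpha}$, $0<\alpha\le1$. Under regularity conditions on the regression functions and design sequences, and when the bias is negligible, the limit is normal, stable, or an intermediate law. Which case occurs is determined by the index and the growth of the bounds. Johnson's restriction on the bias is replaced by a weaker one, which is shown to be necessary in a family of examples.

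The theorem is applied to the Kiefer-Wolfowitz process. Suppose that the response has three derivatives, that the errors have tails of order $t^{-p}$ with $1<p<2$, and that their law depends on the controlled variable in a Lipschitz manner. A suitably constrained process is then asymptotically normal at the rate $N^{-(p-1)/(2p-1)}$ in the number $N$ of observations, with a bias of at most that order. This rate is minimax over a corresponding class of strongly concave responses. Without the Lipschitz condition the minimax rate is $N^{-2(p-1)/(3p)}$. Higher orders of smoothness are also treated.

## CHAPTER 1. INTRODUCTION AND REVIEW OF LITERATURE

### 1.1 Introduction

An experimenter who chooses a level $x$ observes a response $Y(x)$ with mean $M(x)$, and wishes to locate the point $\theta$ at which $M$ is greatest. Write
$$\psi_T(y)=\max\{-T,\min(y,T)\},\qquad 0<T\le\infty .$$

**Definition:** The constrained Kiefer-Wolfowitz (CKW) process is
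$$X_{n+1}=X_n-a_nc_n^{-1}\psi_{T_n}\big(\bar Y(X_n-c_n)-\bar Y(X_n+c_n)\big),\tag{1.1}$$
where each $\bar Y$ is the mean of $r_n$ new independent observations.

An informal account of the role of $T_n$ will explain our assumptions. A low bound prevents any one observation from dominating the error, and this favors a normal limit. A low bound also changes the mean of a skewed variable, and this displaces the process. When the variance is infinite, there may be no bound low enough for the first purpose and high enough to avoid the second effect.

The Kiefer-Wolfowitz process has an advantage here. The two errors in (1.1) have nearly the same law, so their difference is nearly symmetric even if each is badly skewed. We shall measure this near symmetry and carry it through the limit theory.

### 1.2 Summary of Literature

The procedures originate with Robbins and Monro [21] and Kiefer and Wolfowitz [15]. Burkholder [4] and Fabian [9] gave general theorems on asymptotic normality. Johnson [14, Theorem (2.1)] admitted constrained observations, increasing sample sizes, and $1/2<\alpha\le1$. In his theorem the variance is finite and the bounds leave no trace in the limit.

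For finite variance and a response with $k$ derivatives, Fabian [8] obtained faster rates by combining several differences. Chen [6] and Polyak and Tsybakov [19] identified the optimal rate $N^{-(k-1)/(2k)}$.

The study of infinite variance began with Krasulina [17]. Blanchet, Mijatović and Yang [2] obtained stable limits for unconstrained stochastic gradient descent in several dimensions, and Głowacki, Kulik and Soulier [11] did so with increasing sample sizes. Nguyen et al. [18] related almost sure convergence to the available moments. For sums of independent truncated variables, the contrast between normal and stable behavior is described by Chakrabarty and Samorodnitsky [5].

For constrained processes, Jakovetić et al. [12] proved asymptotic normality with a fixed nonlinearity and symmetric errors. Suvorikova et al. [23] show that a fixed bound can shift the target when the errors are skewed. They also give a range of growing bounds that preserves the normal limit of the averaged process. That result concerns a linear model with more than two moments, in which the error alone is clipped. A later paper [24] gives a limit theorem in which the required behavior of the clipped variables is a hypothesis.

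Kornilov et al. [16] exploit exact symmetry of the error in a difference of two responses, and Puchkin et al. [20] exploit nearly symmetric gradient errors. Both papers give error bounds for methods based on medians. The idea that symmetry controls the bias is therefore not new. We have not found in the literature the limit theorem or the minimax rate for skewed errors given below.

### 1.3 Summary of Results

Chapter 2 contains the extension of Johnson's theorem, Theorem (2.1). Theorem (2.2) shows by examples that its conditions on the bias and on large corrections are necessary.

Chapter 3 applies the theorem to the CKW process. For Lipschitz location-scale models, one choice of the exponents is shown to give a correctly centered normal limit for every index in $(1,2]$. Another choice gives a normal limit, with a possible bias, at a rate which Theorem (3.1) shows to be minimax. All results are one-dimensional.

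## CHAPTER 2. STOCHASTIC APPROXIMATION PROCEDURES OF TYPE $A_o^T$

### 2.1 Constrained Stochastic Approximation Procedures

Throughout,
$$a_n\sim An^{-\alpha},\qquad c_n\sim Cn^{-\omega},\qquad r_n=[n^\rho],\qquad 0<T_n\le\infty,$$
where $A,C>0$, $0<\alpha\le1$, and $\omega,\rho\ge0$. The letter $K$ denotes a positive constant that may change from line to line. Statements about sequences are meant for large $n$. We put $g_T(y)=y-\psi_T(y)$. Both $\psi_T$ and $g_T$ are odd and have Lipschitz constant one.

**Definition (2.1):** Let $R_n(x)$ be a Borel function, and let $\xi_n(x)$ be a variable with mean zero whose law is Borel in $x$. Let $X_1$ be fixed. Given the past $\mathcal F_n$, let $\xi_{n1},\dots,\xi_{nr_n}$ be independent with the law of $\xi_n(X_n)$, and let $\bar\xi_n$ be their mean. The process
$$X_{n+1}=X_n-a_nc_n^{-1}\psi_{T_n}\big(R_n(X_n)+\bar\xi_n\big)\tag{2.1}$$
is of Type $A_o^T$.

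Johnson's $a_n'$ is our $a_n/c_n$. We write $E_n$ for expectation given $\mathcal F_n$, and
$$m_n(x)=E\{\psi_{T_n}(\bar\xi_n)\mid X_n=x\}.$$

Let $U$ be a positive, continuous, nondecreasing function, regularly varying with index $2-q$, where $1<q\le2$. Assume that $H(t)=U(t)/t^2$ is nonincreasing. It will describe the truncated second moment of the errors, and finite variance corresponds to $U\equiv\sigma^2$. Karamata's theorem and Potter's bounds [1] give
$$\int_t^\infty H(y)\,dy\le KtH(t),\qquad tH(t)\le K\ell H(\ell)\quad(t\ge\ell\ge1).\tag{2.2}$$

### 2.2 Constrained Random Variables

The first lemma compares a constrained sum with a sum of constrained variables.

**Lemma (2.1):** Let $\xi_1,\dots,\xi_r$ be independent, with mean zero and sum $S$. Suppose $E\psi_t(\xi_i)^2\le KU(t)$ for all $t\ge1$. Then, for $t\ge1$ and with constants independent of $r$,

a. $E|g_t(\xi_i)|\le KtH(t)$ and $E\psi_t(S)^2\le KrU(t)$;

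b. $F=\psi_t(S)-\sum_i\psi_t(\xi_i)$ satisfies $\operatorname{Var}F\le Kr^2U(t)H(t)$.

**Proof:** Since $P(|\xi_i|>y)\le KH(y)$, the first bound follows from (2.2). Write $S=S_1+S_2$, where $S_1$ and $S_2$ are the centered sums of the $\psi_t(\xi_i)$ and the $g_t(\xi_i)$. The second bound follows from $\psi_t(S)^2\le2S_1^2+2t|S_2|$.

For (b), note that $|\psi_t(y+z)-\psi_t(y)-\psi_t(z)|$ is at most $3\min\{|\psi_t(y)|,|\psi_t(z)|\}$, and vanishes if $|y|,|z|\le t/2$. It is therefore at most
$$3|\psi_t(y)|\,1\{|z|>t/2\}+3|\psi_t(z)|\,1\{|y|>t/2\}.$$
Let $F_i$ be $F$ with $\xi_i$ replaced by zero. Take $y=S-\xi_i$ and $z=\xi_i$. Independence, (a), and Chebyshev's inequality give $E(F-F_i)^2\le KrU(t)H(t)$. The Efron-Stein inequality [3], $\operatorname{Var}F\le\sum_iE(F-F_i)^2$, completes the proof. ∎

The next lemma controls the bias. Part (a) is an inequality of Fuk-Nagaev type, proved by the usual truncation.

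**Lemma (2.2):** Let $\xi_1,\dots,\xi_r$ be independent and identically distributed, with mean zero and sum $S$. Suppose $P(|\xi_i|>t)\le Kt^{-p}$ for all $t>0$, where $p>1$. Let $L\ge1$ and $r\le KL^{2-\epsilon}$ for a fixed $\epsilon\in(0,1)$.

a. $P(|S|>t)\le Krt^{-p}$ for $t\ge L$.

b. Let $\xi_1',\dots,\xi_r'$, with sum $S'$, satisfy the same assumptions. If $\xi_1$ and $\xi_1'$ can be coupled so that $P(|\xi_1-\xi_1'|>\delta t)\le Kt^{-p}$ for all $t>0$, then
$$|E\psi_L(S)-E\psi_L(S')|\le Kr\delta L^{1-p}.$$

**Proof:** (a) For $p<2$, use Lemma (2.1a) with $U(t)=t^{2-p}$.

Let $p\ge2$. We may suppose $t$ large. Fix $j\ge2p/\epsilon$ and put $y=t/(4j)$. The probability that some $|\xi_i|$ exceeds $y$ is at most $Krt^{-p}$. The sum of the $\psi_y(\xi_i)$ has mean at most $Kry^{1-p}\le t/2$ in absolute value, and variance $v\le Kt^{2-\epsilon/2}$. By Bennett's inequality [3], it deviates from its mean by more than $t/2$ with probability at most
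$$2\{ev/(yt)\}^{j}\le Kt^{-p}.$$

(b) Use independent copies of the coupling. Put $V=(S-S')/\delta$ and $\mathcal A=\{\max(|S|,|S'|)>L\}$. As $ES=ES'=0$, the quantity to be bounded equals $|E\{g_L(S)-g_L(S')\}|$, which is at most $\delta E|V|1_{\mathcal A}$. Applying (a) to $S$, $S'$ and $V$ gives
$$E|V|1_{\mathcal A}\le LP(\mathcal A)+\int_L^\infty P(|V|>t)\,dt\le KrL^{1-p}.\qquad∎$$

We also need a standard property of the weights. For $\Lambda>0$ put
$$\pi_{kn}=\prod_{j=k+1}^n(1-\Lambda a_j),\qquad t_{kn}=\sum_{j=k+1}^na_j .$$
For an exponent $\beta$, let $\beta_+=\beta$ if $\alpha=1$ and $\beta_+=0$ if $\alpha<1$.

**Lemma (2.3):** Let $e_n$ be regularly varying with index $-\beta/2\le0$, and suppose $\lambda=\Lambda-\beta_+/(2A)>0$. Put $w_{kn}=\pi_{kn}e_k/e_n$. For $n_0$ large, the $w_{kn}$ with $n_0\le k\le n$ are bounded, and they tend to zero for fixed $k$. If $f$ is continuous and $f(w)=O(w)$ as $w\to0$, then
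$$\sum_{k=n_0}^na_kf(w_{kn})\to\int_0^\infty f(e^{-\lambda t})\,dt .$$
In particular, if $y_n\ge0$ and $y_{n+1}\le(1-\Lambda a_n)y_n+\epsilon_na_ne_n$ with $\epsilon_n\ge0$, then $\limsup y_n/e_n\le\lambda^{-1}\limsup\epsilon_n$.

**Proof:** As $k\to\infty$, uniformly in $n>k$, the ratio $\log(n/k)/t_{kn}$ tends to $1/A$ if $\alpha=1$ and to $0$ if $\alpha<1$. Potter's bounds therefore give $w_{kn}\le K\exp(-\lambda t_{kn}/2)$. Where $t_{kn}$ is bounded, the uniform convergence theorem [1] gives $w_{kn}=\exp(-\lambda t_{kn})+o(1)$. The sum is thus a dominated Riemann sum. The last assertion follows by iterating the inequality. ∎

### 2.3 Asymptotic Distribution of a Type $A_o^T$ Process

Two known results enter the proof.

**Theorem (Robbins and Siegmund [22]):** Let $y_n$ and $z_n$ be nonnegative and adapted. If $E_ny_{n+1}\le(1+\epsilon_n)y_n+\epsilon_n-z_n$ for summable constants $\epsilon_n\ge0$, then almost surely $y_n$ converges and $\sum z_n<\infty$.

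**Theorem (Jakubowski [13]):** Let $y_{nk}$, $k\le n$, be $\mathcal F_{k+1}$-measurable. If $\prod_kE_k\exp(iy_{nk})$ converges in probability to a nonzero constant, then $E\exp(i\sum_ky_{nk})$ converges to that constant.

Let $u_n$ solve $r_nH(u_n)=a_n$. This sequence is regularly varying with index $(\alpha+\rho)/q$. Define
$$L_n=r_nT_n,\qquad \ell_n=\min(L_n,u_n),\qquad s_n^2=\frac{a_nU(\ell_n)}{r_nc_n^2}.\tag{2.3}$$

**Theorem (2.1):** Let $\{X_n\}$ be of Type $A_o^T$, and suppose that

i. $|R_n(x)|\le Kc_n(1+|x|)$ and $R_n(x)=c_nD_n(x)(x-\mu_n)$, where $D_n(x)\to\Lambda>0$ as $(n,x)\to(\infty,\theta)$, and $\mu_n-\theta=O(n^{-\nu})$ with $\nu>0$;

ii. $E\psi_t(\xi_n(x))^2/U(t)$ is bounded over $n$, $x$ and $t\ge1$, and tends to $1$ as $(n,x,t)\to(\infty,\theta,\infty)$; if $q<2$, then in the same limit $P(\pm\xi_n(x)>t)/H(t)\to C_\pm$, with $C_++C_->0$;

iii. for some $p>1$ and $\kappa\ge0$, and every $n$ and $x$, there is a pair $(\xi,\xi')$, each member having the law of $\xi_n(x)$, such that for all $t>0$
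$$P(|\xi|>t)\le Kt^{-p},\qquad P(|\xi+\xi'|>n^{-\kappa}t)\le Kt^{-p};$$

iv. $\liminf n^{-\zeta}T_n>0$ for some $\zeta\ge-\omega$ with $q(\rho+\zeta)>\rho$, and
$$b_n=n^{\omega-\kappa-(p-1)(\rho+\zeta)}\to0;$$

v. $s_n$ is regularly varying with index $-\beta/2<0$, and $\lambda=\Lambda-\beta_+/(2A)>0$; if $q<2$, then $L_n/u_n\to\tau\in[0,\infty]$.

Then the following hold.

**(a)** $X_n\to\theta$ almost surely under either of these conditions:

vi. for each $\delta>0$,
$$\liminf_n\inf_{|x-\theta|\ge\delta}c_n^{-1}R_n(x)\operatorname{sgn}(x-\theta)>0,$$
and
$$T_n=O(n^{\alpha-\omega-\epsilon})\text{ for some }\epsilon>0\quad\text{or}\quad p(\alpha-\omega)+(p-1)\rho>1;\tag{2.4}$$

vi′. $U$ is bounded, $\alpha>1/2$, $\sum a_n(s_n^2+b_n+n^{-2\nu})<\infty$, $(x-\mu_n)R_n(x)\ge0$, and for $0<\delta_1<\delta_2<\infty$,
$$\sum a_nc_n^{-1}\inf_{\delta_1\le|x-\theta|\le\delta_2}|R_n(x)|=\infty .$$

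**(b)** Suppose $X_n\to\theta$ almost surely. Put $e_n=s_n+b_n+n^{-\nu}$, and define, from $B_{n_0}=0$ with $n_0$ large,
$$B_{n+1}=(1-\Lambda a_n)B_n+\Lambda a_n(\mu_n-\theta)-a_nc_n^{-1}m_n(X_n).\tag{2.5}$$
Then $|B_n|\le Ke_n$, and
$$X_n-\theta=W_n+B_n+o_P(e_n),$$
where $W_n/s_n$ converges in distribution to the law $G$ described in (c). If $b_n+n^{-\nu}=o(s_n)$, then $(X_n-\theta)/s_n$ converges in distribution to $G$.

**(c)** If $q=2$ or $\tau=0$, then $G$ is normal $(0,1/(2\lambda))$. Otherwise $G$ has characteristic function $\exp\int_0^\infty\Psi(-ze^{-\lambda t})\,dt$, where
$$\Psi(z)=\int\big\{e^{iz\psi_\tau(y)/d}-1-iz\psi_\tau(y)/d\big\}\,\Pi(dy),\qquad d=\min(\tau,1)^{1-q/2},$$
and $\Pi(y,\infty)=C_+y^{-q}$, $\Pi(-\infty,-y)=C_-y^{-q}$ for $y>0$. In this case $G$ is not normal, and it is stable with index $q$ if $\tau=\infty$.

The second inequality in (iii) is automatic when $\kappa=0$. If $T_n\equiv\infty$, then $\zeta$ may be taken arbitrarily large. If $T_n\sim Tn^\zeta$, then $s_n$ is regularly varying, with
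$$\beta=\alpha+\rho-2\omega-(2-q)\min\{\rho+\zeta,(\alpha+\rho)/q\}.\tag{2.6}$$

**Proof:** Take $\theta=0$. We first separate the correction into drift, bias and noise.

*Decomposition.* Put
$$J_n=\int_0^11\{|\bar\xi_n+vR_n(X_n)|<T_n\}\,dv,\qquad I_n=1\{|\bar\xi_n|\le T_n/2\},$$
$$f_n=a_nc_n^{-1}J_nR_n(X_n),\qquad V_n=a_nc_n^{-1}\{\psi_{T_n}(\bar\xi_n)-m_n(X_n)\}.$$
Then (2.1) becomes
$$X_{n+1}=X_n-f_n-V_n-a_nc_n^{-1}m_n(X_n).\tag{2.7}$$
By (iv), $r_nH(\ell_n)=\max\{r_nH(L_n),a_n\}\to0$, and $r_n\le K\ell_n^{2-\epsilon}$ for some $\epsilon>0$. Lemma (2.1a) gives $E_n(1-I_n)\le Kr_nH(\ell_n)$. We also have
$$J_n|R_n(X_n)|\ge I_n\min\{|R_n(X_n)|,T_n/2\},\qquad T_n\ge c_n/K.\tag{2.8}$$
Apply Lemma (2.2b) to the pair $(\xi,-\xi')$ from (iii). Since $\psi_L$ is odd,
$$\sup_x|m_n(x)|\le Kn^{-\kappa}L_n^{1-p}\le Kc_nb_n.\tag{2.9}$$

Let $d_n=(r_nU(\ell_n)/a_n)^{1/2}$. Then $d_n\ge\ell_n$, with equality if $\ell_n=u_n$, and $a_n/(c_nr_n)=s_n/d_n$. Put $\eta_{ni}=\psi_{L_n}(\xi_{ni})/d_n$. Lemma (2.1b) and (2.2) give
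$$V_n=s_n\sum_i(\eta_{ni}-E_n\eta_{ni})+V_n^*,\qquad E_nV_n^*=0,\qquad E_nV_n^{*2}\le Ka_ns_n^2\,r_nH(\ell_n).\tag{2.10}$$
Drop the index $i$, and write $\eta_n=\eta_n'+\eta_n''$ with $\eta_n'=\psi_{\ell_n}(\xi_{n1})/d_n$. The term $\eta_n''$ vanishes unless $\ell_n=u_n=d_n$. By (ii), Lemma (2.1a) and (2.2),
$$r_nE_n\eta_n'^2\le Ka_n,\qquad r_nE_n|\eta_n''|\le Ka_n,\qquad r_n(E_n\eta_n)^2\le Ka_nH(\ell_n).\tag{2.11}$$
Hence $V_n=V_n'+V_n''$, where both terms have conditional mean zero and
$$E_nV_n'^2\le Ka_ns_n^2,\qquad E_n|V_n''|\le Ka_ns_n.\tag{2.12}$$

*Convergence under (vi).* Let $t_n=n^{-\epsilon}$, with $\epsilon>0$ so small that $a_n+s_n=o(t_n)$. For $\epsilon$ small enough, almost surely $|V_n|\le t_n$ eventually. Under the first alternative of (2.4) this follows from $|V_n|\le2a_nT_n/c_n$. Under the second, $|V_n|>t_n$ requires
$$\Big|\sum_i\xi_{ni}\Big|>\frac{t_nc_nr_n}{2a_n}=\frac{t_nd_n}{2s_n}\ge\ell_n .$$
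By Lemma (2.2a) this has probability at most $Kn^{\rho-p(\alpha-\omega+\rho-\epsilon)}$, which is summable for small $\epsilon$.

Let $v_n$ denote either $\psi_{t_n}(V_n)$ or $a_n(1-I_n)$. In both cases $|v_n|\le t_n$, and
$$|E_nv_n|+E_nv_n^2/t_n\le\epsilon_na_n$$
for constants $\epsilon_n\to0$. For the first choice this follows from (2.12), because $|g_t(V)|\le V'^2/t+|V''|$ and $\psi_t(V)^2\le2V'^2+2t|V''|$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $E_k\exp(\pm v_k/t_m)\le\exp(\epsilon_ka_k/t_m)$ for $k\ge m$. Fix $\delta,\delta'>0$. By the maximal inequality for positive supermartingales, the bound
$$\Big|\sum_{k=m}^nv_k\Big|\le\delta+\delta'\sum_{k=m}^na_k\quad\text{for all }n\ge m\tag{2.13}$$
fails, for large $m$, with probability at most $2\exp(-\delta/t_m)$. Thus almost surely (2.13) holds for all large $m$. By the preceding paragraph and (2.9), it also holds with $v_k$ replaced by the sum of the last two terms of (2.7), and this sum tends to zero.

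Fix $\delta>0$. By (i), (vi) and (2.8), there is $\delta_0>0$ such that, for large $n$ and $|X_n|\ge\delta$,
$$\delta_0a_nI_n\le f_n\operatorname{sgn}X_n\le|X_n|/2 .$$
For large $n$, therefore, $|X_n|\ge\delta$ implies that $X_{n+1}$ has the sign of $X_n$. Likewise $|X_n|<\delta$ implies $|X_{n+1}|\le2\delta$. If $m$ is large and $|X_k|\ge\delta$ for $m\le k\le n$, then (2.7) and (2.13), used with sufficiently small constants, give
$$|X_{n+1}|\le|X_m|+\delta-\frac{\delta_0}2\sum_{k=m}^na_k .$$
Every such run of indices must end, since $\sum a_k=\infty$. Each later run starts within $2\delta$ of zero. Hence $\limsup|X_n|\le3\delta$, and $X_n\to0$.

*Convergence under (vi′).* A Lipschitz map with constant one does not increase a variance, so $E_nV_n^2\le Ka_ns_n^2$. The product $X_nf_n$ can be negative only if $X_n$ lies between $0$ and $\mu_n$, and then it is at least $-Ka_nn^{-2\nu}$. Squaring (2.7) gives
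$$E_nX_{n+1}^2\le(1+\epsilon_n)X_n^2+\epsilon_n-2E_n(X_nf_n)^+,$$
with $\epsilon_n=Ka_n(a_n+s_n^2+b_n+n^{-2\nu})$ summable. So $|X_n|$ converges and $\sum E_n(X_nf_n)^+<\infty$. If the limit were positive, then (i) and (2.8) would eventually give $E_n(X_nf_n)^+\ge a_n|R_n(X_n)|/(Kc_n)$ along that path. This contradicts the divergence assumed in (vi′). Part (a) is proved.

*Linearization.* Define
$$W_{n+1}=-\sum_{k=n_0}^n\pi_{kn}V_k .$$
Lemma (2.3) and (2.12) give $E|W_n|\le Ks_n$. The sequence $e_n$ is regularly varying with negative index at least $-\beta/2$, so the lemma applies to it as well. With (2.9) it gives $|B_n|\le Ke_n$. It also gives $B_n=o(s_n)$ if $b_n+n^{-\nu}=o(s_n)$.

Put $\Gamma_n=J_nD_n(X_n)$ and $\Delta_n=X_n-W_n-B_n$. By (2.5) and (2.7),
$$\Delta_{n+1}=(1-a_n\Gamma_n)\Delta_n-a_n(\Gamma_n-\Lambda)(W_n+B_n-\mu_n).$$
Let $\epsilon>0$ be small. By (i) and (2.8) we can choose $\delta>0$ so that, for large $n$ and $|X_n|\le\delta$, we have $|D_n(X_n)-\Lambda|\le\epsilon/2$ and $J_n\ge I_n$. For such $n$ and $X_n$ it follows that $0\le a_n\Gamma_n\le1$ and $E_n|\Gamma_n-\Lambda|\le\epsilon$.

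Take $m$ large, and let $y_n$ be the expectation of $|\Delta_n|$ over the event $\{|X_k|\le\delta,\ m\le k\le n\}$. As $\Delta_n$, $W_n$ and $B_n$ are $\mathcal F_n$-measurable,
$$y_{n+1}\le\{1-(\Lambda-\epsilon)a_n\}y_n+K\epsilon a_ne_n,$$
with $K$ independent of $\epsilon$. Lemma (2.3), with $\Lambda-\epsilon$ in place of $\Lambda$, gives $\limsup y_n/e_n\le K\epsilon$. Since $P(\sup_{k\ge m}|X_k|>\delta)\to0$ as $m\to\infty$, we conclude that $\Delta_n=o_P(e_n)$.

*The limit of $W_n/s_n$.* By (2.10) and Lemma (2.3), the terms $V_k^*$ contribute $o_P(s_n)$. Fix a path on which $X_k\to0$, and put
$$\Psi_k(z)=(r_k/a_k)\,E_k\{e^{iz\eta_k}-1-iz\eta_k\}.$$
Since $\min(\eta^2,|\eta|)\le4\eta'^2+2|\eta''|$, (2.11) shows that the derivatives of the $\Psi_k$ are uniformly bounded on bounded sets. Pointwise convergence will therefore be locally uniform. There are two cases. In both, $\xi$ has the law of $\xi_k(X_k)$.

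Case I: $q=2$ or $\tau=0$. By (ii), $(r_k/a_k)E_k\eta_k'^2\to1$.

If $q<2$ and $\tau=0$, then eventually $\eta_k''=0$, and $\eta_k'^2\le H(u_k)/H(L_k)\to0$.

If $q=2$, then
$$3t^2P(|\xi|>2t)\le E\psi_{2t}(\xi)^2-E\psi_t(\xi)^2=o(U(t)),$$
so $P(|\xi|>t)=o(H(t))$ as $(k,t)\to(\infty,\infty)$. Consequently $(r_k/a_k)E_k|\eta_k''|\to0$, and for each $\epsilon>0$,
$$(r_k/a_k)E_k\eta_k'^21\{|\eta_k'|>\epsilon\}\le P(|\xi|>\epsilon\ell_k)/H(\ell_k)\to0 .$$

In either event Taylor's formula gives $\Psi_k(z)\to\Psi(z)=-z^2/2$.

Case II: $q<2$ and $\tau>0$. Here $d_k/u_k=\{U(\ell_k)/U(u_k)\}^{1/2}\to d$. Let $\Pi_k$ be $r_k/a_k$ times the law of $\xi/u_k$. By (ii), its tails converge to those of $\Pi$. Write $\Psi_k(z)$ as an integral with respect to $\Pi_k$. The integrands are bounded by $K\min(y^2,|y|)$ and converge locally uniformly to the integrand in (c). By (ii) and Lemma (2.1a), the regions $|y|<\epsilon$ and $|y|>1/\epsilon$ contribute in the limit at most $K(\epsilon^{2-q}+\epsilon^{q-1})$. Thus $\Psi_k(z)\to\Psi(z)$.

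In both cases, expansion of the logarithm and (2.11) give, uniformly for bounded $z$,
$$E_k\exp\Big\{iz\sum_j(\eta_{kj}-E_k\eta_{kj})\Big\}=\exp\{a_k\Psi_k(z)+o(a_k)z^2\}.$$
Replace $z$ by $-zw_{kn}$, where $w_{kn}=\pi_{kn}s_k/s_n$, and multiply over $k$. Any fixed number of initial factors tends to one. For each $\epsilon>0$ and large $k$,
$$|\Psi_k(-zw_{kn})-\Psi(-zw_{kn})|\le\min(\epsilon,Kw_{kn}).$$
By Lemma (2.3), the product therefore converges to $\exp\int_0^\infty\Psi(-ze^{-\lambda t})\,dt$.

This holds on almost every path. Jakubowski's theorem and $s_{n+1}/s_n\to1$ give the limit of $W_n/s_n$. In Case I it is normal $(0,1/(2\lambda))$. In Case II its Lévy measure is not zero, and for $\tau=\infty$ its exponent is positively homogeneous of degree $q$. This proves (b) and (c). ∎

Johnson's theorem is a special case. His hypotheses give (i)–(v) and (vi′), with $U\equiv\sigma^2$, $\kappa=0$, and $p$ his even moment order. They also give $b_n+n^{-\nu}=o(s_n)$. Then $\beta=\alpha+\rho-2\omega$, and $n^{\beta/2}(X_n-\theta)$ has the limiting variance $\sigma^2A^2/\{C^2(2A\Lambda-\beta_+)\}$ that he found.

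Theorem (2.1) goes further in three respects. First, the variance may be infinite, and the limit is identified on both sides of the critical growth $L_n\asymp u_n$ and at that growth itself. Second, under (vi) it admits $\alpha\le1/2$, and it allows shrinking bounds. Third, Johnson's requirement $\beta/2<p\rho/2+(p-1)\zeta-\omega$ is replaced by $b_n=o(s_n)$, which holds if
$$\beta/2<(p-1)(\rho+\zeta)+\kappa-\omega .$$
For example, with four moments, fixed bounds, $\alpha=1$ and $\omega=\kappa=0$, the requirement $\rho>1/3$ becomes $\rho>1/5$.

### 2.4 Necessity of the Conditions

Let $Z$ be symmetric, with $P(|Z|>t)=t^{-p}$ for $t\ge1$, where $p>1$. Consider
$$R_n(x)=\Lambda c_nx,\qquad \xi_n(x)=Z+\delta_n(|Z|-E|Z|),\qquad\delta_n=\tfrac12n^{-\kappa},\qquad T_n=n^\zeta.\tag{2.14}$$
Conditions (i)–(iii) hold with $\theta=0$, $q=\min(p,2)$, and $\nu$ arbitrarily large. For (ii), take $U(t)=E\psi_t(Z)^2$ if $\kappa>0$, and $U(t)=E\psi_t(\xi_1(0))^2$ if $\kappa=0$. For (iii), obtain $\xi'$ by replacing $Z$ with $-Z$. The first part of (vi) also holds.

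**Theorem (2.2):** Suppose the process (2.14) satisfies (iv) and (v). Then $X_n\to0$ almost surely if and only if (2.4) holds. When it does, $X_n/s_n$ converges in distribution to $G$ if and only if $b_n=o(s_n)$. If (2.4) holds and $b_n/s_n\to\infty$, then $X_n/s_n\to\infty$ in probability.

**Proof:** Sufficiency follows from Theorem (2.1). For one step, write $r=r_n$, $L=L_n$, $S=\sum Z_i$ and $Q=\sum(|Z_i|-E|Z|)$.

Let $t\ge\ell_n$. For each $i$, consider the event that $Z_i>4t$, that all other $|Z_j|$ are at most $4t$, and that the remaining parts of $S$ and $Q$ lie in $[-t,t]$. These events are disjoint. Since $rH(\ell_n)\to0$, Lemma (2.1a) shows that each has probability at least $t^{-p}/K$. Hence
$$P(S>t,\ Q>t)\ge rt^{-p}/K.\tag{2.15}$$

Suppose (2.4) fails. Take $t=c_nr_n/a_n=d_n/s_n\ge\ell_n$. The lower bounds in (2.15) have a divergent sum, and the steps use independent errors. Thus almost surely $\bar\xi_n>c_n/a_n$ infinitely often. As $\zeta\ge\alpha-\omega$, the term $a_nc_n^{-1}\psi_{T_n}(\bar\xi_n)$ does not tend to zero. By (2.7), $X_n$ cannot converge.

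Now suppose (2.4) holds. The quantity $m_n$ does not depend on $x$. Since $Eg_L(S)=0$,
$$-rm_n=Eg_L(S+\delta_nQ)=\int_0^{\delta_n}E\big[Q\,1\{|S+vQ|>L\}\big]\,dv .$$
By (2.15), the positive part of $Q$ contributes at least $rL^{1-p}/K$ to the integrand. By Lemma (2.2a), for any $\epsilon>0$ the negative part contributes at most
$$K\epsilon rL^{1-p}+rE|Z|\,P(Q<-\epsilon L),$$
with $K$ independent of $\epsilon$.

To bound the last probability, take $y=L^{1-\epsilon'}$, with $\epsilon'>0$ so small that $rH(y)\to0$. The inequality $e^{-z}-1+z\le\min(z^2,z)$ for $z\ge0$ gives $Ee^{-Q/y}\le\exp\{KrH(y)\}\le2$. Hence $P(Q<-\epsilon L)\le2\exp(-\epsilon L^{\epsilon'})$. Choosing $\epsilon$ small, we obtain $-m_n\ge c_nb_n/K$.

The $B_n$ are constants. Iterating (2.5) and keeping the terms with $t_{kn}\le1$ gives $B_n\ge b_n/K$. Now use Theorem (2.1b). Along a subsequence on which $b_n/s_n\to\infty$, we have $X_n/s_n\to\infty$ in probability. Along one on which $b_n/s_n$ has a positive finite limit, a further subsequence converges to a nonzero translate of $G$. ∎

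In this example, if $p<2$, $\kappa=0$ and $\tau=0$, then $b_n/s_n\asymp(u_n/L_n)^{p/2}\to\infty$. Thus every bound low enough to make $G$ normal produces a dominant bias. For the Kiefer-Wolfowitz process $\kappa$ can be positive, and the conflict disappears.

## CHAPTER 3. THE CONSTRAINED KIEFER-WOLFOWITZ PROCESS

### 3.1 Definition of the Process

Write $Y(x)=M(x)+Z(x)$, where $EZ(x)=0$ and the law of $Z(x)$ is Borel in $x$. In this chapter $k\ge3$ denotes the number of derivatives of $M$. We use differences of the kind introduced by Fabian [8].

**Definition (3.1):** Let $v_1,\dots,v_{[k/2]}$ solve the Vandermonde system $\sum_jv_jj=1$ and $\sum_jv_jj^i=0$ for odd $i$ with $3\le i<k$. The CKW process of order $k$ is (2.1) with
$$R_n(x)+\xi_n(x)=\sum_jv_j\{Y(x-jc_n)-Y(x+jc_n)\},$$
all the observations being independent.

For $k=3$ this is (1.1). The number of observations in $n$ steps is $N\asymp n^{1+\rho}$.

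### 3.2 Asymptotic Properties of the CKW Process

**Corollary (3.1):** Let $\omega>0$, and suppose that

a. $M$ has $k$ continuous derivatives, $M''$ and $M^{(k)}$ are bounded, $M''(\theta)=-\Lambda/2<0$, and $\inf_{|x-\theta|\ge\delta}M'(x)\operatorname{sgn}(\theta-x)>0$ for each $\delta>0$;

b. for some $p>1$ and $0\le h\le1$, any two errors $Z(x)$ and $Z(x')$ can be coupled so that, for all $t>0$,
$$P(|Z(x)|>t)\le K_0t^{-p},\qquad P(|Z(x)-Z(x')|>|x-x'|^ht)\le K_0t^{-p};$$

c. $Z(x)$ satisfies (ii), with a function $U_0$ in place of $U$.

Then (i)–(iii) and the first part of (vi) hold, with
$$\nu=(k-1)\omega,\qquad\kappa=h\omega,\qquad U=2\sum_j|v_j|^q\,U_0 .$$
Thus all the conclusions of Theorem (2.1) hold if the design satisfies (iv), (v) and (2.4).

Condition (b) concerns only the laws of the errors. The coupling is not available to the experimenter. For $h=0$, the second inequality follows from the first with a larger constant.

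**Proof:** Taylor's formula gives, uniformly in $x$,
$$c_n^{-1}R_n(x)=-2M'(x)+O(c_n^{k-1}).\tag{3.1}$$
Moreover $c_n^{-1}R_n'(x)\to\Lambda$ as $(n,x)\to(\infty,\theta)$. Hence $R_n$ has a zero $\mu_n=\theta+O(c_n^{k-1})$, and (i) and the first part of (vi) follow.

The error $\xi_n(x)$ is a sum of a fixed number of independent terms $y_i$, each of the form $\pm v_jZ(x\mp jc_n)$. Lemma (2.1a) gives the bound in (ii). The variable $F$ of that lemma has variance $o(U_0(t))$, and $|EF|\le KtH(t)\to0$. Therefore
$$E\psi_t(\xi_n(x))^2=\sum_iE\psi_t(y_i)^2+o(U_0(t))\sim2\sum_j|v_j|^qU_0(t).$$
If $q<2$, then for each $\epsilon>0$ the probability $P(\sum y_i>t)$ lies between $\sum P(y_i>(1+\epsilon)t)$ and $\sum P(y_i>(1-\epsilon)t)$, up to an error $O(H(t)^2)$; compare [10, VIII.8]. The same holds for the lower tail. This gives the tail limits in (ii), with $C_+=C_-$.

For (iii), take for each $j$ two independent copies $(Z_j^-,Z_j^+)$ and $(\tilde Z_j^-,\tilde Z_j^+)$ of the coupling at the points $x\mp jc_n$, independently for different $j$. Both
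$$\xi=\sum_jv_j(Z_j^--\tilde Z_j^+)\quad\text{and}\quad\xi'=\sum_jv_j(\tilde Z_j^--Z_j^+)$$
have the law of $\xi_n(x)$. Their sum is
$$\sum_jv_j\{(Z_j^--Z_j^+)+(\tilde Z_j^--\tilde Z_j^+)\},$$
and (b) gives (iii) with $\kappa=h\omega$. ∎

Two designs are of particular interest. The first requires no knowledge of the tails.

**Corollary (3.2):** Assume (a) with $k=3$. Let $Z(x)=\sigma(x)Z$, where $\sigma\ge0$ is bounded and Lipschitz and $\sigma(\theta)>0$. Let $Z$ have mean zero and be attracted to a stable law of index $q\in(1,2]$. Take
$$a_n=A/n,\qquad c_n=n^{-1/4},\qquad T_n=n^{1/2},\qquad r_n=1,\qquad A\Lambda>1/4 .$$
Then $X_n\to\theta$ almost surely, and $(X_n-\theta)/s_n$ is asymptotically normal $(0,1/(2\lambda))$. The sequence $s_n$ is regularly varying with index $-(q-1)/4$.

**Proof:** Conditions (b) and (c) hold with $h=1$, any $p\in(1,q)$, and $U_0(t)=E\psi_t(\sigma(\theta)Z)^2$; see [10, XVII.5]. By (2.6), $\beta/2=(q-1)/4$. If $q<2$, then $\tau=0$ because $1/2<1/q$. The first alternative of (2.4) holds. Finally $\nu=1/2$ and $b_n=n^{-(p-1)/2}$, so both biases are $o(s_n)$ when $p$ is close to $q$. ∎

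For the second design let $1<p<2$, and put
$$\omega_0=\frac{p-1}{kp-h(2-p)},\qquad\gamma=(k-1)\omega_0=\frac{(k-1)(p-1)}{kp-h(2-p)}.\tag{3.2}$$
Choose
$$a_n=A/n,\quad c_n=n^{-\omega},\quad T_n=n^\zeta,\qquad\omega=(1+\rho)\omega_0,\quad\rho+\zeta=\frac{(k-h)\omega}{p-1}.\tag{3.3}$$

**Corollary (3.3):** Assume (a)–(c) with $h>0$, $q=p<2$, and $U_0(t)$ a multiple of $t^{2-p}$. Use (3.3) with $A\Lambda>(k-1)\omega$, and with any $\rho\ge0$ for which $\zeta\ge-\omega$ and $p(\rho+\zeta)>\rho$; the value $\rho=0$ is always allowed. Then $X_n\to\theta$ almost surely and $s_n\asymp N^{-\gamma}$. Moreover there are constants $B_n^0=O(s_n)$ such that $(X_n-\theta-B_n^0)/s_n$ is asymptotically normal $(0,1/(2\lambda))$.

**Proof:** From (3.2) and (3.3),
$$1+\rho=2k\omega+(2-p)(\rho+\zeta).\tag{3.4}$$
Hence $1+\rho-p(\rho+\zeta)=2h\omega>0$, so that $\tau=0$. Also $1-\omega-\zeta=(k-1+h)\omega>0$, so that (2.4) holds. Each of $s_n$, $b_n$ and $n^{-\nu}$ is of exact order $n^{-(k-1)\omega}\asymp N^{-\gamma}$. Theorem (2.1) therefore gives the conclusion with $B_n$ in place of $B_n^0$.

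Define $B_n^0$ by (2.5) with $m_n(\theta)$ in place of $m_n(X_n)$. Couple $\xi_n(x)$ with $\xi_n(\theta)$ term by term, using (b). Lemma (2.2b) and (2.9) give
$$|m_n(x)-m_n(\theta)|\le Kc_nb_n\min\{1,(|x-\theta|/c_n)^h\}.$$
Since $X_n-\theta=O_P(c_n^{k-1})=o_P(c_n)$, bounded convergence gives $E|m_n(X_n)-m_n(\theta)|=o(c_nb_n)$. By Lemma (2.3), $E|B_n-B_n^0|=o(s_n)$ and $B_n^0=O(s_n)$. ∎

### 3.3 Optimality of the Rate

Fix $1<p<2$, $0\le h\le1$, $k\ge3$ and $K_0\ge4$. Let $\mathcal C$ be the class of models that satisfy (b), in which $M$ has $k$ continuous derivatives and
$$|\theta|\le1,\qquad K_0^{-1}\le-M''\le K_0,\qquad|M^{(k)}|\le K_0 .$$
A procedure chooses $N$ levels sequentially, possibly at random. It receives a new independent observation at each level and then reports an estimate $\hat\theta_N$.

**Theorem (3.1):** With $\gamma$ given by (3.2),
$$\inf_{\text{procedures}}\ \sup_{\mathcal C}\ E(\hat\theta_N-\theta)^2\asymp N^{-2\gamma}.$$
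The order is attained by the CKW process (3.3) with $\rho=0$ and $A=K_0$, projected onto $[-1,1]$ after each step.

**Proof:** *Upper bound.* All constants below are uniform over $\mathcal C$. For $|X_n|\le1$ we have $|R_n(X_n)|\le Kc_n\le T_n/2$. Thus $E_n(1-J_n)\le KT_n^{-p}\le Kb_n$, where $b_n=n^{-\gamma}$.

Let $\hat f_n=c_n^{-1}\psi_{T_n}(R_n(X_n)+\bar\xi_n)$. The coupling in Corollary (3.1) used only (b), so (2.9) holds. Together with (3.1) and (3.4), it gives
$$E_n\hat f_n=-2M'(X_n)+O(n^{-\gamma}),\qquad E_n\hat f_n^2\le Kc_n^{-2}T_n^{2-p}=Kn^{1-2\gamma}.$$
Projection does not increase the distance from $\theta$. Hence $y_n=E(X_n-\theta)^2$ satisfies
$$y_{n+1}\le(1-4/n)y_n+Kn^{-1-\gamma}y_n^{1/2}+Kn^{-1-2\gamma}\le(1-2/n)y_n+Kn^{-1-2\gamma}.$$
As $\gamma<1/2$ and $y_n\le4$, iteration gives $y_n\le Kn^{-2\gamma}$.

*Lower bound.* We use the two-point method [25]. Placing the perturbation in a rare part of the tail is a familiar device in mean estimation [7]. Here the tail is deformed smoothly, which preserves (b) and makes the perturbation harder to detect.

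Let $Z$ be the symmetric variable of Section 2.4. Let $\chi$ be a smooth nonzero function supported in $(1,2)$, with $0\le\chi\le1$. Let $\phi$ be a smooth function of compact support with $\phi(x)=x$ on $[-1,1]$. For a small fixed $\epsilon>0$, put
$$c=N^{-\omega_0},\qquad L=c^{-(k-h)/(p-1)},\qquad w(x)=\epsilon c^h\phi(x/c).$$
Consider the two models
$$Y_0(x)=-x^2/2+Z,\qquad Y_1(x)=-x^2/2+Z+w(x)L\chi(Z/L).$$

We have $EL\chi(Z/L)=\chi_0L^{1-p}$, where $\chi_0=(p/2)\int\chi(y)y^{-1-p}dy\in(0,1)$. The second response function is therefore
$$M_1(x)=-x^2/2+\epsilon\chi_0c^k\phi(x/c).$$
For small $\epsilon$ it satisfies the derivative bounds defining $\mathcal C$. Its maximum is at $\theta_1=\epsilon\chi_0c^{k-1}=\epsilon\chi_0N^{-\gamma}$, while $\theta_0=0$.

The error in the second model is
$$Z+w(x)\{L\chi(Z/L)-\chi_0L^{1-p}\}.$$
The expression in braces is at most $|Z|$ in absolute value. For small $\epsilon$ we have $|w|\le1$ and $|w(x)-w(x')|\le|x-x'|^h$. Thus (b) holds, and both models belong to $\mathcal C$.

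For small $\epsilon$, the map $z\mapsto z+w(x)L\chi(z/L)$ is a diffeomorphism and is the identity outside $(L,2L)$. On that interval it has derivative $1+O(c^h)$ and moves points by $O(Lc^h)$. The ratio of the densities of $Y_1(x)$ and $Y_0(x)$ is therefore $1+O(c^h)$ on a set of probability at most $L^{-p}$, and is $1$ elsewhere. Their Kullback-Leibler divergence is at most their chi-square divergence, and hence, uniformly in $x$, at most
$$KL^{-p}c^{2h}=Kc^{1/\omega_0}=K/N .$$

By the chain rule, the divergence between the laws of the whole experiment is at most $K$ for every procedure. The Bretagnolle-Huber inequality [25] shows that the two error probabilities of any test between the models sum to at least $e^{-K}/2$. In one of the models, therefore, $|\hat\theta_N-\theta|\ge\theta_1/2$ with probability at least $e^{-K}/4$. This proves the lower bound. ∎

For $k=3$ the exponent is $(p-1)/(2p-1)$ when $h=1$, and $2(p-1)/(3p)$ when $h=0$. As $p\uparrow2$, the exponent (3.2) tends to the classical value $(k-1)/(2k)$ for every $h$. The gain from smoothness of the error law is thus peculiar to infinite variance.

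It is the constraint that secures this gain. If $T_n\equiv\infty$ and $q=p<2$, then (2.6) gives $\beta/2=(\alpha+\rho)(p-1)/p-\omega$. Consequently
$$\frac{\min(\beta/2,\nu)}{1+\rho}\le\frac{(k-1)(p-1)}{kp}$$
for every choice of $\alpha$, $\rho$ and $\omega$. The rate that Theorem (2.1) gives for the unconstrained process is at best the one for $h=0$.

## CHAPTER 4. SUMMARY AND SUGGESTIONS FOR FURTHER RESEARCH

### 4.1 Summary

Under the conditions of Theorem (2.1), two comparisons determine the behavior of a constrained process. The comparison of $r_nT_n$ with $u_n$ decides whether the limit is normal when $q<2$. The comparison of $b_n+n^{-\nu}$ with $s_n$ tells when the bias may be ignored.

For the Kiefer-Wolfowitz process with a Hölder continuous error law, differencing reduces $b_n$ by the factor $c_n^h$. This permits a correctly centered normal limit with skewed errors of infinite variance, and it leads to the minimax exponent (3.2).

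### 4.2 Suggestions for Further Research

The design (3.3) depends on $p$ and $h$, and it would be useful to know whether its rate can be attained when they are unknown. We have not treated several controlled variables, or bounds so low that a fixed proportion of the corrections is constrained. The exact constant in Theorem (3.1) is also undetermined.

## LIST OF REFERENCES

1. Bingham, N. H., C. M. Goldie and J. L. Teugels. 1987. Regular Variation. Cambridge University Press.
2. Blanchet, J., A. Mijatović and W. Yang. 2024. Limit theorems for stochastic gradient descent with infinite variance. arXiv:2410.16340.
3. Boucheron, S., G. Lugosi and P. Massart. 2013. Concentration Inequalities. Oxford University Press.
4. Burkholder, D. L. 1956. On a class of stochastic approximation processes. Ann. Math. Statist. 27:1044-1059.
5. Chakrabarty, A. and G. Samorodnitsky. 2012. Understanding heavy tails in a bounded world or, is a truncated heavy tail heavy or not? Stoch. Models 28:109-143.
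6. Chen, H. 1988. Lower rate of convergence for locating a maximum of a function. Ann. Statist. 16:1330-1334.
7. Devroye, L., M. Lerasle, G. Lugosi and R. I. Oliveira. 2016. Sub-Gaussian mean estimators. Ann. Statist. 44:2695-2725.
8. Fabian, V. 1967. Stochastic approximation of minima with improved asymptotic speed. Ann. Math. Statist. 38:191-200.
9. Fabian, V. 1968. On asymptotic normality in stochastic approximation. Ann. Math. Statist. 39:1327-1332.
10. Feller, W. 1971. An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed. Wiley.
11. Głowacki, B., R. Kulik and P. Soulier. 2026. Convergence of stochastic gradient descent with mini-batching and infinite variance. arXiv:2605.07184.
12. Jakovetić, D., et al. 2023. Nonlinear gradient mappings and stochastic optimization: a general framework with applications to heavy-tail noise. SIAM J. Optim. 33:394-423.
13. Jakubowski, A. 1986. Principle of conditioning in limit theorems for sums of random variables. Ann. Probab. 14:902-915.
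14. Johnson, M. A. 1969. On the Kiefer-Wolfowitz Process and Some of Its Modifications. Institute of Statistics Mimeo Series No. 644, University of North Carolina.
15. Kiefer, J. and J. Wolfowitz. 1952. Stochastic estimation of the maximum of a regression function. Ann. Math. Statist. 23:462-466.
16. Kornilov, N., et al. 2024. Median clipping for zeroth-order non-smooth optimization and multi-armed bandit. arXiv:2402.02461.
17. Krasulina, T. P. 1969. On stochastic approximation processes with infinite variance. Theory Probab. Appl. 14:522-526.
18. Nguyen, H. H., et al. 2026. Almost sure convergence of stochastic approximation: an interplay of noise and step size. arXiv:2602.10580.
19. Polyak, B. T. and A. B. Tsybakov. 1990. Optimal order of accuracy of search algorithms in stochastic optimization. Problems Inform. Transmission 26:126-133.
20. Puchkin, N., E. Gorbunov, N. Kutuzov and A. Gasnikov. 2024. Breaking the heavy-tailed noise barrier in stochastic optimization problems. Proc. AISTATS.
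21. Robbins, H. and S. Monro. 1951. A stochastic approximation method. Ann. Math. Statist. 22:400-407.
22. Robbins, H. and D. Siegmund. 1971. A convergence theorem for non negative almost supermartingales and some applications. Optimizing Methods in Statistics, 233-257. Academic Press.
23. Suvorikova, A., et al. 2026. Clipped or unclipped? Finite-sample trade-offs for averaged SGD under heavy-tailed noise. arXiv:2609.32962.
24. Suvorikova, A., D. Dvinskikh, Y. Dorn and A. Gasnikov. 2026. When momentum helps Polyak-Ruppert averaging. arXiv:2610.27990.
25. Tsybakov, A. B. 2009. Introduction to Nonparametric Estimation. Springer.
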